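\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\fold}{fold}
\DeclareMathOperator{\miss}{miss}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Near-Optimal Detection Exponents for\\ Frame Sampling with Bounded Irregularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Video analysis systems inspect few frames, and content placed between the inspected frames goes unseen. Li and Wang showed that a randomized sampler whose gaps stay within a factor $1\pm\varepsilon$ of the target period can miss such content with exponentially small probability. Their theorem does not say how large the exponent can be. We show that their sampler has exponent $O(\varepsilon^2)$, construct a sampler with exponent at least $(2.224-o(1))\varepsilon$ under the same constraints, and prove that no sampler exceeds $(4\ln 2)\varepsilon<2.773\varepsilon$. We also determine the logarithm of the optimal miss probability, up to absolute constant factors, for every $\varepsilon$ and every amount of hidden content.
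\end{abstract}

\section{Introduction}
Running a neural network on every frame of a video is rarely affordable, so most pipelines subsample first. A fixed frame rate is convenient, but it tells an attacker which frames will be examined. Hosseini et al.\ \cite{hosseini} used this to control the labels returned by a commercial service, and they suggested random sampling as a remedy. Related attacks are now studied for video language models \cite{zhu}.

Unrestricted random sampling gives up the regular spacing that motion estimation and audio alignment need. Li and Wang \cite{liwang} therefore required every gap to be within $t_p$ of a period $t$, and every sample to be within $t/2$ of a fixed grid. Under two further randomness assumptions, their main theorem bounds the probability of missing a set $S$ of timestamps by $\exp(-\delta\mu(S)/(2n))$. Here $\mu$ is Lebesgue measure, $\delta$ is a lower bound on the sampling density, and $n$ is a mixing time of the sampler. They verified the assumptions for a reflected random walk, called `jittering with reflection'. We know of no stronger guarantee in this model, and of no earlier limit on what it permits.

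The size of the exponent decides whether the guarantee is useful for a video of realistic length. Let $\varepsilon=t_p/t$. We prove that the best exponent, per unit of $\mu(S)/t$, has order $\varepsilon$, while jittering with reflection achieves only $O(\varepsilon^2)$, whatever its jittering distribution. A simple new sampler, `drifting with reflection', has the optimal order for every size of $S$. A second one, `envelope sampling', comes within a factor $5/4$ of the optimal exponent for small $\varepsilon$. Its analysis rests on a bound for the probability that a random lattice path avoids an arbitrary set (Lemma \ref{lem:lattice}), which is our main technical contribution.

Several ingredients have precedents. Choosing a random speed and analyzing it by second moments comes from the hunter and rabbit game \cite{adler,babichenko}, where the target occupies one vertex at a time. Using momentum to overcome diffusive motion is familiar from nonreversible Markov chains \cite{diaconis}. Envelopes of cones over random points go back to models of crystal growth \cite{johnson}. Avoidance probabilities have also been related to mixing, for Markov chains with moving targets \cite{sousi} and for perturbed lattices \cite{flimmel}, and they have been compared with those of Poisson processes \cite{by}. Our concern is to optimize them under a hard constraint on consecutive gaps.

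Section \ref{sec:continuous} states and proves the results for real timestamps, and Section \ref{sec:discrete} treats integer timestamps. Section \ref{sec:example} evaluates the bounds in an example, and Section \ref{sec:conclusions} concludes.

\section{The continuous version}
\label{sec:continuous}
We recall the model and state the main theorem. We then give the attacks that limit the exponent, followed by the two samplers.

\subsection{Uniformity and randomness properties}
Fix $0<t_p<t$ and put $\varepsilon=t_p/t$. A sampler is a random sequence $A=\{a_0,a_1,\dotsc\}$ in $\mathbb{R}^+$, and $\mathrm{p}(r\in A)$ denotes its density at $r$. The four properties of \cite{liwang} are the following.
\begin{itemize}
\item[U1.] Every gap satisfies $|a_{i+1}-a_i-t|\le t_p$.
\item[U2.] For a fixed offset $o$, every sample satisfies $|a_i-it-o|\le t/2$.
\item[R1.] The density $\mathrm{p}(r\in A)$ is finite and bounded away from zero.
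\item[R2.] For each $\eta>0$ there is a lag $s$ such that, for all $r>0$ and $W'\subset W\subset[0,r)$, conditioning on $W\cap A=W'$ changes $\mathrm{p}(r+s\in A)$ by less than $\eta$.
\end{itemize}

We work with the \emph{phases} $x_i=(a_i-it-o)/t+1/2$. Properties U1 and U2 say that
\[
|x_{i+1}-x_i|\le\varepsilon,\qquad x_i\in[0,1].
\]
We call the interval allowed for $a_i$ by U2 \emph{slot} $i$. No other sample can fall in its interior. Our samplers use $o=t/2$, so that $a_i=(i+x_i)t$. They have \emph{finite range}: for some $d$, the families $(x_i)_{i\le k}$ and $(x_i)_{i\ge k+d}$ are independent for every $k$. This implies R2.

The attacker knows the law of $A$, but not its realization, and chooses a Borel set $S\subset\mathbb{R}^+$. Let $S_i\subset(0,1)$ be the set of phases occupied by $S$ in the interior of slot $i$. The \emph{size} and the \emph{miss probability} of $S$ are
\[
m(S)=\mu(S)/t,\qquad \miss_A(S)=\Prob(A\cap S=\emptyset).
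\]
The \emph{detection exponent} of the sampler is
\[
\gamma(A)=\inf_{S:\,\mu(S)=\infty}\ \liminf_{u\to\infty}\
\frac{-\ln\miss_A(S\cap[0,u))}{m(S\cap[0,u))}.
\]
In this notation, the main theorem of \cite{liwang} states that the four properties imply $\gamma(A)>0$.

We write $y_+=\max\{y,0\}$, and $\fold(y)\in[0,1]$ for the distance from $y$ to $2\mathbb{Z}$. The map $\fold$ is $1$-Lipschitz and is the identity on $[0,1]$.

\subsection{Security statement}
Define
\[
c_0=\tfrac12\big(1+\tfrac85\ln2\big)^2=2.224\ldots,\qquad
\Lambda(m)=\max\big\{\varepsilon m,\ \min\{m,\sqrt{\varepsilon m}\}\big\}.
\]
Thus $\Lambda(m)$ equals $m$ for $m\le\varepsilon$, equals $\sqrt{\varepsilon m}$ for $\varepsilon\le m\le1/\varepsilon$, and equals $\varepsilon m$ for larger $m$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for every $\varepsilon\in(0,1)$.
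\begin{itemize}
\item[(a)] Some sampler with all four properties satisfies, for every $S$ of finite measure,
\[
\miss_A(S)\le\exp\big(-(c_0-C\sqrt\varepsilon)\,\varepsilon\,m(S)\big).
\]
\item[(b)] Every sampler with U1 and U2 has $\gamma(A)\le(4\ln2)\,\varepsilon$.
\item[(c)] For every $m>0$,
\[
e^{-6\Lambda(m)}\le\inf_A\ \sup_{S:\,m(S)=m}\miss_A(S)\le e^{-\Lambda(m)/14},
\]
where $A$ ranges over the samplers with U1 and U2. A single sampler, with all four properties and constant density $1/t$, meets the upper bound for all $m$.
\end{itemize}
\end{theorem}

Since $4\ln2<1.247\,c_0$, parts (a) and (b) determine the optimal exponent within a factor $5/4$ for small $\varepsilon$. Part (b) and the lower bound in (c) are proved in Theorem \ref{thm:attack}, the upper bound in (c) in Theorem \ref{thm:drift}, and part (a) in Theorem \ref{thm:envelope}.

\subsection{Attacks}
One correct guess about one phase reveals a safe region that extends over about $1/\varepsilon$ slots. A halving argument turns this into a limit on all samplers.

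\begin{theorem}\label{thm:attack}
If $A$ satisfies U1 and U2, then $\gamma(A)\le(4\ln2)\varepsilon$. Moreover, for every $m>0$, some set of size $m$ is missed with probability at least $e^{-6\Lambda(m)}$.
\end{theorem}

\begin{proof}
The trapezoid rule overestimates the integral of a convex function. Hence, for $h,d>0$,
\begin{equation}\label{eq:triangle}
\sum_{j\in\mathbb{Z}}(h-d|j|)_+\ge2\int_0^\infty(h-ds)_+\,\mathrm{d}s=\frac{h^2}{d}.
\end{equation}
For an index $c$, the \emph{lower triangle} at $c$ has sections $S_{c+j}=(0,\frac12-\varepsilon|j|)$, and the \emph{upper triangle} has sections $S_{c+j}=(\frac12+\varepsilon|j|,1)$, for $|j|<1/(2\varepsilon)$. Each has size at least $1/(4\varepsilon)$ by \eqref{eq:triangle}. By U1, the lower one is missed if $x_c\ge1/2$, and the upper one is missed if $x_c\le 1/2$.

Take indices $c_1<c_2<\dotsb$ more than $1/\varepsilon$ apart, with $c_1$ so large that all their triangles lie in $\mathbb{R}^+$. At each $c_k$ in turn, select a triangle whose conditional probability of being missed, given that the earlier selections are missed, is at least $1/2$. The first $k$ selections are then all missed with probability at least $2^{-k}$.

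Let $S$ be the union of all the selections. If $[0,u)$ meets $k$ of them, it contains at least $k-1$, so $k\le1+4\varepsilon\,m(S\cap[0,u))$. Therefore
\[
\miss_A(S\cap[0,u))\ge\tfrac12\cdot2^{-4\varepsilon\,m(S\cap[0,u))},
\]
which proves the first claim.

For the second claim it suffices to find a set of size at least $m$, since we can pass to a subset. Put $w=\min\{m,\sqrt{2\varepsilon m}\}$. If $w>1/2$, then $4\varepsilon m>1/2$. The first $\lceil4\varepsilon m\rceil\le8\varepsilon m$ selected triangles suffice, because $8\ln2<6$.

If $w\le1/2$, let $k=\lfloor1/w\rfloor\ge2$ and fix a large index $c$. Some interval $(\alpha,\beta)\subset[0,1]$ of length $1/k\ge w$ contains $x_c$ with probability at most $1/k$. The set with sections $S_{c+j}=(\alpha+\varepsilon|j|,\beta-\varepsilon|j|)$ can be hit only in that event. By \eqref{eq:triangle}, its size is at least $\max\{w,w^2/(2\varepsilon)\}\ge m$. Finally,
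\[
-\ln\Big(1-\frac1k\Big)\le\frac1{k-1}\le\frac3{k+1}\le3w\le6\Lambda(m).\qedhere
\]
\end{proof}

Jittering with reflection falls well short of this limit. Its phases are $x_0\sim\mathrm{Unif}([0,1])$ and $x_i=\fold(x_{i-1}+v_i)$, where the $v_i$ are i.i.d.\ and symmetric on $[-\varepsilon,\varepsilon]$. Let $\sigma^2\le\varepsilon^2$ be their variance.

\begin{theorem}\label{thm:jitter}
Let $\varepsilon\le1/2$. Jittering with reflection misses the last thirds of the first $k$ slots with probability at least $\frac4{3\pi}(1-\frac{9\pi^2}{32}\sigma^2)^{k-1}$. Consequently,
\[
\gamma(A)\le-3\ln\Big(1-\frac{9\pi^2}{32}\sigma^2\Big)=O(\varepsilon^2).
\]
\end{theorem}

\begin{proof}
Let $\omega=3\pi/4$ and $f(x)=(\cos\omega x)_+$ on $[0,1]$, so that $f$ vanishes on $[2/3,1]$. For $y\in[-1/2,7/6]$ we have $f(\fold(y))\ge\cos\omega y$: equality holds for $y\le2/3$, and the right side is negative otherwise. By the symmetry of $v_i$, every $x\in[0,2/3]$ thus satisfies
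\[
\E f(\fold(x+v_i))\ge f(x)\,\E\cos\omega v_i\ge(1-\omega^2\sigma^2/2)f(x).
\]
The factor $1-\omega^2\sigma^2/2$ is positive, so induction gives
\[
\E\big[f(x_{k-1})\mathbf{1}\{x_0,\dotsc,x_{k-1}\le2/3\}\big]\ge(1-\omega^2\sigma^2/2)^{k-1}\,\E f(x_0).
\]
Now use $f\le1$ and $\E f(x_0)=1/\omega$. The missed set has size $k/3$, which gives the bound on $\gamma(A)$.
\end{proof}

\subsection{Drifting with reflection}
Independent perturbations mostly cancel, so a jittered phase needs order $1/\varepsilon^2$ steps to cross $[0,1]$. Algorithm \ref{alg:drift} avoids this by keeping each perturbation for a \emph{block} of $n$ steps.

\begin{algorithm}[h]
\caption{Drifting with reflection}
\label{alg:drift}
\begin{algorithmic}
\REQUIRE A block length $n\ge1$.
\ENSURE Phases $x_0,x_1,\dotsc$ in $[0,1]$ with $|x_{i+1}-x_i|\le1/n$.
\STATE Draw $y_0\sim\mathrm{Unif}([0,2])$.
\FOR{$k=0,1,\dotsc$}
\STATE Draw $v_k\sim\mathrm{Unif}([-1,1])$.
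\FOR{$i=kn,\dotsc,kn+n-1$}
\STATE Set $x_i=\fold(y_i)$ and $y_{i+1}=y_i+v_k/n$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The points $\xi_k=y_{kn}\bmod2$ are independent and uniform on the circle $\mathbb{R}/2\mathbb{Z}$, and the phases in block $k$ are almost surely determined by $(\xi_k,\xi_{k+1})$. So the sequence has finite range, the even blocks are mutually independent, and so are the odd blocks. If $\phi_k\in[0,1]$ is a function of block $k$, the Cauchy--Schwarz inequality applied to the even and odd products gives
\begin{equation}\label{eq:blocks}
\E\prod_k\phi_k\le\prod_k\big(\E\phi_k^2\big)^{1/2}.
\end{equation}
For $i$ in block $k$, the point $y_i\bmod2$ is uniform and independent of $v_k$. In particular, $x_i$ is uniform on $[0,1]$.

\begin{theorem}\label{thm:drift}
With $n=\lceil1/\varepsilon\rceil$, Algorithm \ref{alg:drift} has all four properties and density $1/t$. Every set $S$ of size $m$ satisfies
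\[
\miss_A(S)\le\exp\Big(-\frac{m}{2\min\{n,\,1+4\sqrt{nm}\}}\Big)\le e^{-\Lambda(m)/14}.
\]
\end{theorem}

\begin{proof}
The four properties and the density follow from the preceding observations. Let $H_k$ count the indices $i$ in block $k$ with $x_i\in S_i$. Put $m_k=\E H_k$ and $p_k=\Prob(H_k>0)$. Then $\sum_km_k=m$, and \eqref{eq:blocks} gives $\miss_A(S)\le\exp(-\frac12\sum_kp_k)$. Since $H_k\le n$, we have $p_k\ge m_k/n$.

Suppose that $m_k>0$ and that $i<i+d$ both lie in block $k$. Given $y_i\bmod2$, the point $y_{i+d}\bmod2$ is uniform on an arc of length $2d/n$. The preimage of $S_{i+d}$ in the circle has measure $2\mu(S_{i+d})$. So the conditional expected number of hits after $i$ within the block is at most
\[
\sum_d\min\Big\{1,\frac{n\mu(S_{i+d})}{d}\Big\}\le2\sqrt{nm_k},
\]
as one sees by splitting the sum at $d=\sqrt{nm_k}$. Hence $\E H_k^2\le m_k(1+4\sqrt{nm_k})$, and
\[
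p_k\ge\frac{m_k^2}{\E H_k^2}\ge\frac{m_k}{1+4\sqrt{nm}}.
\]
This proves the first inequality. As $n\le2/\varepsilon$, the quantity in its exponent is at least $\varepsilon m/4$ and at least $\min\{m,\sqrt{\varepsilon m}\}/(2+8\sqrt2)$. The second inequality follows.
\end{proof}

\subsection{An avoidance bound on the lattice}
Theorem \ref{thm:drift} guarantees an exponent of about $\varepsilon/2$. To approach the limit in Theorem \ref{thm:attack}, we use a path that always moves at full speed.

Fix $N\ge1$ and positive weights $\kappa_0,\dotsc,\kappa_N$, and put $q_j=e^{-\kappa_j}$. A \emph{site} is a pair of integers $(i,j)$ with $0\le j\le N$ and $i+j$ even. We call $i$ its time and $j$ its height. Mark every site of height $N$, and mark each site of height $j<N$ independently with probability $1-q_j$. The \emph{envelope} is
\begin{equation}\label{eq:envelope}
Y_i=\min\{\,j'+|i-i'| : (i',j')\text{ is marked}\,\}.
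\end{equation}
It satisfies $0\le Y_i\le N+1$, $Y_i\equiv i\pmod2$ and $|Y_{i+1}-Y_i|=1$. Only marks within time $N+1$ of $i$ affect $Y_i$.

Write $L_b=\kappa_0+\dots+\kappa_b$. We call the weights \emph{admissible} if
\begin{equation}\label{eq:admissible}
\big(e^{L_b}-1\big)\big(1-e^{-(L_N-L_b)}\big)\le e^{\kappa_b}-1\qquad(0\le b\le N).
\end{equation}

\begin{lemma}\label{lem:lattice}
For admissible weights and every finite set $D$ of sites,
\[
\Prob\big((i,Y_i)\notin D\text{ for all }i\big)\le\prod_{(i,j)\in D}q_j.
\]
\end{lemma}

A mark in $D$ need not be visited, because a lower mark may shield it. The lemma says that visits to unmarked sites make up for this loss, whatever the shape of $D$.

\begin{proof}
Write $Q[a,b]=q_aq_{a+1}\dotsm q_b$, with empty products equal to $1$.

\emph{Step 1: a Markov chain along diagonals.}
Diagonal $u$ consists of the sites $(2u-j,j)$. Let $X_u$ be its lowest marked height. These variables are i.i.d., with $\Prob(X_u\ge x)=Q[0,x-1]$ for $0\le x\le N$. Put $B_u=\min_{k\ge0}(X_{u-k}+k)$.

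Let $i,j$ be integers with $i+j=2u$, and let $(i',j')$ lie on diagonal $u'$. Then $j'+|i-i'|\le j$ holds exactly when $u'\le u$ and $j'+u-u'\le j$. So $Y_i\le j$ if and only if $B_u\le j$. Applying this also to $(i,j-2)$ and using parity, we find that $Y_i=j$ if and only if $B_u\le j\le B_{u-1}+1$. The sites visited on diagonal $u$ are therefore those with heights in $[B_u,T_u]$, where
\begin{equation}\label{eq:chain}
T_u=\min\{B_{u-1}+1,N\},\qquad B_u=\min\{T_u,X_u\}.
\end{equation}

Let $D_u$ be the set of heights of $D$ on diagonal $u$. For $0\le b\le N$, let $f_u(b)$ be the probability that \eqref{eq:chain}, started from $T_u=b$, avoids $D$ on the diagonals $u,u+1,\dotsc$. With $g(x)=f_{u+1}(\min\{x+1,N\})$, we have
\begin{equation}\label{eq:backward}
f_u(b)=\E\Big[g(\min\{b,X_u\})\,\mathbf{1}\big\{[\min\{b,X_u\},b]\cap D_u=\emptyset\big\}\Big].
\end{equation}
For large $u$ we have $f_u\equiv1$. The value $B_{u+N}$ does not depend on $T_u$, because $X_{u+N}\le N\le T_u+N$. So, for sufficiently negative $u$, the function $f_u$ is constant and equals the probability in the lemma.

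\emph{Step 2: a potential.}
For $r\in[0,1]$, define
\[
\Phi_r(y,z)=y+r(z-y)_+=\max\{y,\ (1-r)y+rz\}.
\]
This is nondecreasing in each of $r,y,z$, and positively homogeneous in $(y,z)$. For a nonnegative function $f$ on $\{0,\dotsc,N\}$, put $\|f\|=F_N$, where
\begin{equation}\label{eq:F}
F_{-1}=0,\qquad F_b=\Phi_{Q[b,N]}\big(f(b),F_{b-1}\big).
\end{equation}
A constant function $c$ has $\|c\|=c$. By Step 1, the lemma will follow once we show, for each $u$, that
\begin{equation}\label{eq:contraction}
\|f_u\|\le w_N\|f_{u+1}\|,\qquad\text{where } w_b=\prod_{j\in D_u,\ j\le b}q_j.
\end{equation}

Fix $u$. Let $F_b$ and $F_b^+$ be the sequences \eqref{eq:F} for $f_u$ and $f_{u+1}$, and define
\[
G_{-1}=0,\qquad G_b=\Phi_{Q[b+1,N]}\big(g(b),G_{b-1}\big).
\]
We have $G_{-1}\le F^+_0$, and $g(b)=f_{u+1}(b+1)$ for $b<N$. Induction gives $G_b\le F^+_{b+1}$ for $b<N$, and then
\[
G_N=\max\{f_{u+1}(N),G_{N-1}\}\le F^+_N=\|f_{u+1}\|.
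\]
It remains to prove $F_N\le w_NG_N$. Split $\{0,\dotsc,N\}$ into single points of $D_u$ and maximal intervals disjoint from $D_u$. Working upward, we show that
\begin{equation}\label{eq:invariant}
F_b\le w_bG_b
\end{equation}
at the last point $b$ of each piece. The inequality is trivial for $b=-1$.

\emph{Step 3: a point $b\in D_u$.}
Here $f_u(b)=0$, so
\[
F_b=q_b\,Q[b+1,N]\,F_{b-1}\le w_b\,Q[b+1,N]\,G_{b-1}\le w_bG_b.
\]

\emph{Step 4: a maximal interval $[\alpha,\beta]$ disjoint from $D_u$.}
Put $w=w_{\alpha-1}=w_\beta$. For $\alpha-1\le b\le\beta$, define
\[
C_b=\sum_{x=\alpha}^bQ[\alpha,x-1](1-q_x)g(x),\qquad Z_b=C_b+Q[\alpha,b]\,G_b.
\]
For $\alpha\le b\le\beta$, define also
\[
\bar f(b)=C_{b-1}+Q[\alpha,b-1]\,g(b)=C_b+Q[\alpha,b]\,g(b).
\]
For these $b$, the indicator in \eqref{eq:backward} equals $1$ exactly when $X_u\ge\alpha$. Hence $f_u(b)=Q[0,\alpha-1]\bar f(b)\le w\bar f(b)$. The two expressions for $\bar f(b)$ give
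\begin{align*}
Z_{b-1}-\bar f(b)&=Q[\alpha,b-1]\big(G_{b-1}-g(b)\big),\\
Z_b-\bar f(b)&=Q[\alpha,b]\big(G_b-g(b)\big)=Q[\alpha,N]\big(G_{b-1}-g(b)\big)_+.
\end{align*}
Therefore $Z_b=\Phi_{Q[b,N]}(\bar f(b),Z_{b-1})$, which is the recursion \eqref{eq:F}. By hypothesis, $F_{\alpha-1}\le wG_{\alpha-1}=wZ_{\alpha-1}$. Monotonicity and homogeneity of $\Phi$ now yield $F_\beta\le wZ_\beta$.

To finish, we need $Z_\beta\le G_\beta$. This is the case $b=\beta$ of
\begin{equation}\label{eq:average}
C_b\le(1-Q[\alpha,b])\,G_b,
\end{equation}
which we prove by induction from the trivial case $b=\alpha-1$. For $b\ge\alpha$, let $\rho=(1-Q[\alpha,b-1])/(1-Q[\alpha,b])\in[0,1)$. By \eqref{eq:admissible},
\[
1-\rho=\frac{q_b^{-1}-1}{Q[\alpha,b]^{-1}-1}\ge\frac{e^{\kappa_b}-1}{e^{L_b}-1}\ge1-Q[b+1,N].
\]
So $\rho\le Q[b+1,N]$, and the induction hypothesis gives
\[
\frac{C_b}{1-Q[\alpha,b]}\le\rho\,G_{b-1}+(1-\rho)g(b)\le\Phi_\rho\big(g(b),G_{b-1}\big)\le G_b.
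\]
This proves \eqref{eq:average}, hence \eqref{eq:invariant} at $b=\beta$, and with it \eqref{eq:contraction}.
\end{proof}

We want admissible weights whose minimum is large. Constant weights will lead to an exponent of $(2-o(1))\varepsilon$. Giving more weight to the middle heights raises the constant $2$ to $c_0$.

\begin{lemma}\label{lem:weights}
Let $\ell=1+\frac85\ln2$ and $h=\ell/(N+1)$.
\begin{itemize}
\item[(i)] The constant weights $\kappa_j=4/(N+1)^2$ are admissible.
\item[(ii)] There are admissible weights with $\kappa_j\ge h^2e^{-4h}$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The left side of \eqref{eq:admissible} is $(y-1)(1-e^{-L_N}y)$ with $y=e^{L_b}$. The maximum of this quadratic is $\sinh^2(L_N/2)$, and $L_N/2=\sqrt{\kappa_b}$. Since $\cosh x\le e^{x^2/2}$, we have $\sinh^2x\le e^{x^2}-1$, which gives \eqref{eq:admissible}.

(ii) On $[0,5/2]$, let $\psi(s)=\max\{1,s(5/2-s)\}$. This function is $\frac32$-Lipschitz, and
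\[
\int_0^{5/2}\frac{\mathrm{d}s}{\psi(s)}=1+\int_{1/2}^2\frac{\mathrm{d}s}{s(5/2-s)}=\ell.
\]
So the solution of $s'=\psi(s)$, $s(0)=0$, increases to $s(\ell)=5/2$. The function $\ln s'$ is also $\frac32$-Lipschitz, because its derivative is $\psi'(s)$ except at two points.

Put $s_b=s((b+1)h)$, and define the weights by $L_b=he^{-4h}s_b$. Then
\[
\kappa_b=he^{-4h}\int_{bh}^{(b+1)h}s'(x)\,\mathrm{d}x\ge h^2e^{-4h}\max\{1,\ e^{-3h/2}\psi(s_b)\}.
\]
Since $L_b\le5h/2$, the left side of \eqref{eq:admissible} is at most
\[
e^{L_b}L_b(L_N-L_b)\le e^{5h/2}\,h^2e^{-8h}\,\psi(s_b)\le\kappa_b\le e^{\kappa_b}-1.\qedhere
\]
\end{proof}

\subsection{Envelope sampling}
On its own, a lattice path would let the attacker hide between lattice points. Algorithm \ref{alg:envelope} therefore shifts the whole lattice by a small, slowly drifting amount. It can be run online by drawing the marks $N+1$ steps ahead.

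\begin{algorithm}[h]
\caption{Envelope sampling}
\label{alg:envelope}
\begin{algorithmic}
\REQUIRE Integers $N,n\ge1$ with $(1+2/n)/N\le\varepsilon$, and admissible weights $\kappa_0,\dotsc,\kappa_N$.
\ENSURE Timestamps $a_0,a_1,\dotsc$.
\STATE Generate the envelope $(Y_i)$ of \eqref{eq:envelope}.
\STATE Independently, generate phases $(z_i)$ by Algorithm \ref{alg:drift} with block length $n$.
\FOR{$i=0,1,\dotsc$}
\STATE Set $x_i=\fold\big((Y_i+2z_i-1)/N\big)$ and $a_i=(i+x_i)t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:envelope}
Algorithm \ref{alg:envelope} has all four properties. Let $0<\kappa\le\min_j\kappa_j$ and $\theta=\kappa n(N+2)$. Then every $S$ satisfies
\begin{equation}\label{eq:rate}
\miss_A(S)\le e^{-\Gamma m(S)},\qquad\Gamma=\frac{\kappa N}{2}\cdot\frac{1-e^{-\theta}}{\theta}.
\end{equation}
The parameters can be chosen so that $\Gamma\ge(c_0-O(\sqrt\varepsilon))\varepsilon$.
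\end{theorem}

\begin{proof}
The phases lie in $[0,1]$ and change by at most $(1+2/n)/N$ per step, so U1 and U2 hold. Both $(Y_i)$ and $(z_i)$ have finite range, so R2 holds.

For each $i$, the intervals $I_j=[(j-1)/N,(j+1)/N]$, taken over the sites $(i,j)$, cover $[0,1]$. Given $Y_i=j$, the phase $x_i$ is the fold of a uniform point of $I_j$. Its conditional density is at most $N$ everywhere and at least $N/2$ on $I_j\cap[0,1]$. Every site has $\Prob(Y_i=j)>0$, since with positive probability it is marked while the finitely many sites with $j'+|i-i'|<j$ are not. The law of $Y_i$ depends only on the parity of $i$, so R1 follows.

For \eqref{eq:rate}, we may assume by a limiting argument that $S$ is bounded. Condition on $(z_i)$, and let
\[
D=\big\{\text{sites }(i,j):\ i\ge0,\ \fold\big((j+2z_i-1)/N\big)\in S_i\big\}.
\]
If $A$ misses $S$, then the envelope avoids $D$. Lemma \ref{lem:lattice} thus gives $\miss_A(S)\le\E e^{-\kappa|D|}$. Each $z_i$ is uniform and the intervals $I_j$ cover $[0,1]$, so
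\[
\E|D|\ge\frac N2\sum_i\mu(S_i)=\frac N2\,m(S).
\]

Let $W_k$ count the sites of $D$ whose time lies in block $k$. There are at most $(N+2)/2$ sites at each time, so $0\le2\kappa W_k\le\theta$. On $[0,\theta]$, convexity gives $e^{-y}\le1-\lambda y$ with $\lambda=(1-e^{-\theta})/\theta$. By \eqref{eq:blocks},
\[
\E e^{-\kappa|D|}\le\prod_k\big(\E e^{-2\kappa W_k}\big)^{1/2}\le\prod_ke^{-\lambda\kappa\E W_k}\le e^{-\Gamma m(S)}.
\]

Finally, take $n=\lceil\varepsilon^{-1/2}\rceil$, $N=\lceil(1+2/n)/\varepsilon\rceil$, and the weights of Lemma \ref{lem:weights}(ii), with $\kappa=h^2e^{-4h}$. Then $N=(1+O(\sqrt\varepsilon))/\varepsilon$, $\kappa=(1-O(\sqrt\varepsilon))\ell^2\varepsilon^2$ and $\theta=O(\sqrt\varepsilon)$. Since $\lambda\ge1-\theta/2$ and $\ell^2/2=c_0$, the last claim follows.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{The discrete version}
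\label{sec:discrete}
In practice, timestamps are integers. The guarantees carry over without loss, even when the allowed perturbation is a single tick.

\subsection{Uniformity and randomness properties}
Let $1\le t_p<t$ be integers, and let $A$ take values in $\mathbb{N}$. Properties U1 and U2 are unchanged, while R1 and R2 use $\Prob(r\in A)$ in place of the density. A set $S\subset\mathbb{N}$ has size $m(S)=|S|/t$, and $\gamma(A)$ is defined as before, with the infimum taken over infinite sets.

\subsection{Security statement and proof}
\begin{theorem}
Round down the timestamps of the sampler in Theorem \ref{thm:drift} or Theorem \ref{thm:envelope}. The result has the four discrete properties and obeys the same bound on $\miss_A(S)$. Conversely, for $t\ge3$, every discrete sampler with U1 and U2 has
\[
\gamma(A)\le(4\ln2)\,\varepsilon\,\Big(\frac{t}{t-2}\Big)^2.
\]
\end{theorem}

\begin{proof}
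If two reals differ by at most the integer $t_p$, so do their integer parts. Applied to $a_{i+1}-t$ and $a_i$, this gives U1. Slots have integer endpoints, so U2 is preserved. Integrating the density over $[r,r+1)$ gives R1, and finite range gives R2. The rounded sequence misses $S$ exactly when the original one misses $S+[0,1)$, a set of measure $|S|$.

For the converse, put $k=\lfloor(t-1)/2\rfloor\ge(t-2)/2$. The interior of each slot contains $2k$ consecutive integers. Label them $1,\dotsc,2k$, using the same positions in every slot. The lower triangle at $c$ takes the labels at most $k-t_p|j|$ in slot $c+j$, and the upper triangle takes the labels at least $k+1+t_p|j|$. By U1, at least one of the two is always missed. By \eqref{eq:triangle}, each has size at least $k^2/(t\,t_p)$. The selection in the proof of Theorem \ref{thm:attack} now gives $\gamma(A)\le(\ln2)\,t\,t_p/k^2$, which implies the claim.
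\end{proof}

Since $t\ge1/\varepsilon$, the discrete exponent is also determined within a factor $5/4$ for small $\varepsilon$.

\section{An example: sampling one frame per second}
\label{sec:example}
The improvement is visible at moderate parameters. Table \ref{tab:rates} evaluates the proved bounds. For jittering we use the uniform distribution, for which $\sigma^2=\varepsilon^2/3$. For envelope sampling we use the constant weights of Lemma \ref{lem:weights}(i), with $(N,n)$ equal to $(17,3)$, $(120,10)$ and $(1063,32)$ in the three columns.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $\varepsilon=0.1$ & $\varepsilon=0.01$ & $\varepsilon=0.001$\\
\midrule
Jittering with reflection \cite{liwang} & $\le0.279$ & $\le0.0278$ & $\le0.00278$\\
Drifting with reflection & $\ge0.5$ & $\ge0.5$ & $\ge0.5$\\
Envelope sampling & $\ge0.75$ & $\ge1.39$ & $\ge1.76$\\
Any sampler & $\le2.78$ & $\le2.78$ & $\le2.78$\\
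\bottomrule
\end{tabular}
\caption{Bounds on the normalized exponent $\gamma(A)/\varepsilon$.}
\label{tab:rates}
\end{table}

Suppose that $t$ is one second and $t_p$ is ten milliseconds. An attacker who fills the last third of each second of a 25-minute video inserts 500 seconds of content. By Theorem \ref{thm:jitter}, uniform jittering with reflection misses all of it with probability above $36\%$. By \eqref{eq:rate}, envelope sampling misses any 500 seconds of content, however it is placed, with probability below $0.1\%$.

\section{Conclusions}
\label{sec:conclusions}
We showed that the best detection exponent under bounded irregularities has order $t_p/t$, whereas that of jittering with reflection is at most of order $(t_p/t)^2$. Drifting with reflection attains the optimal order for every attack size and keeps the sampling density constant. Envelope sampling gives up constant density and comes within a factor $5/4$ of the optimal exponent when $t_p/t$ is small. We have not determined the exact leading constant, which lies between $2.224$ and $4\ln2\approx2.773$.

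\end{document}
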